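# One Function Suffices: Mirror Policy Optimization with Linear Convergence and No Closure Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Global guarantees for policy optimization with parameterized policies typically rest on closure assumptions: the parameterization must represent the Q-function, or the improvement step, of every policy that the algorithm produces. Recent lower bounds show that representing the optimal policy is not enough. We prove that it is enough to represent one other function, the ratio between the optimal occupancy measure and the sampling distribution. Our method is mirror ascent on unnormalized policies. For an arbitrary finite class containing this ratio, it converges linearly to the global optimum, with no assumption on any Q-function and no coverage of any policy but the optimal one. In its least-squares form, the error floor is the product of two approximation errors, and this floor is optimal. With a shallow ReLU network trained by SGD, it needs $O(\varepsilon^{-2})$ rollouts when the ratio is representable, and it is consistent in every MDP in which the ratio exists.

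## 1 Introduction

Policy optimization methods such as TRPO and PPO [19, 20] search over a parameterized class of policies. Their theory has to say how rich this class must be. In supervised learning, a class is rich enough if it contains one good predictor. In reinforcement learning (RL), the known conditions are much stronger.

Conservative policy iteration and policy search by dynamic programming need the class to contain a greedy policy for every iterate [5, 12]. Natural policy gradient and policy mirror descent need it to approximate the Q-function of every iterate [2, 25]. Alfano, Yuan and Rebeschini [3] extended the latter approach to general parameterizations. Their algorithm, Approximate Mirror Policy Optimization (AMPO), converges linearly under three assumptions:

- (A1) every regression target is well approximated;
- (A2) the sampling distributions cover the iterates and the optimal policy;
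- (A3) a distribution mismatch coefficient is bounded.

They ask whether (A1) is necessary for global convergence, and whether linear convergence is possible without (A2) [3, Appendices G and H].

Assumption (A1) is hard to justify by enlarging the class, because a larger class produces more complicated policies, and hence more complicated targets. Yet it cannot simply be deleted. If the class is only known to contain the optimal policy, the number of samples can be exponential in the horizon, even with resets to a distribution that covers all policies [13, 14].

In this work, we show that one additional scalar output per state removes this obstruction. It suffices that the class represent the optimal policy *multiplied by the relative frequency with which that policy visits each state*. This is a single function, and it does not depend on the iterates. We introduce Unnormalized Mirror Policy Optimization (UMPO), which learns the normalization factor that AMPO discards, and prove the following.

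1. **Linear convergence without (A1) or (A2)** (Theorem 4.3). For an arbitrary class of $N$ functions containing the optimal occupancy ratio, UMPO finds an $\varepsilon$-optimal policy in $O(\log N\cdot\log(1/\varepsilon))$ iterations. The hidden factor is polynomial in the horizon and in the mismatch coefficient of the optimal policy. Under concentrability, every strongly convex mirror map gives linear convergence.
2. **A product error floor** (Theorem 4.4). With least-squares updates, the concentrability coefficient in the floor of [3] is replaced by the error in approximating the occupancy ratio. The floor vanishes when either this error or the regression error vanishes. It is optimal up to a factor of four (Proposition 5.2).
3. **Sample complexity** (Theorems 4.5 and 4.6). One rollout per iteration, with no critic, gives sample complexity $O(\varepsilon^{-2})$. This also holds for shallow ReLU networks, for which [3] obtain $\widetilde O(\varepsilon^{-4})$ under closure. Since only one function has to be approximated, universal approximation yields consistency with no regularity of the MDP (Corollary 4.7).

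The change of algorithm is needed. Under the same hypothesis, AMPO can fail for every $\omega$-potential mirror map and every step-size schedule (Proposition 5.1).

Our analysis starts from Lemma 4.2, which says that, in unnormalized coordinates, the advantage function points towards the optimal occupancy ratio. Appendix A discusses earlier work and the ideas that we borrow.

## 2 Preliminaries

Consider a discounted MDP $(\mathcal S,\mathcal A,P,r,\gamma,\mu)$ with a standard Borel state space, a finite action space, rewards in $[0,1]$ and initial distribution $\mu$. All functions are measurable. Set $H=1/(1-\gamma)$.

For a policy $\pi$, let $V^\pi$ and $Q^\pi$ be its value functions, and let $A^\pi=Q^\pi-V^\pi$, so that $|A^\pi|\le H$. Let $P_\pi$ be its state transition kernel, and let
$$d^\pi_\mu=(1-\gamma)\sum_{k\ge0}\gamma^k\mu P_\pi^k$$
be its occupancy measure.

Fix a comparator policy $\pi^\star$. We call it *optimal* if it is optimal from every state. Write $\Delta^\pi=V^{\pi^\star}-V^\pi$ and $\Delta^\pi(\mu)=\mathbb E_{s\sim\mu}\Delta^\pi(s)$. The Bellman equation for $\pi^\star$ gives
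$$\sum_a\pi^\star(a|s)A^\pi(s,a)=\Delta^\pi(s)-\gamma(P_{\pi^\star}\Delta^\pi)(s).\tag{1}$$

As in [12], rollouts can be started from a fixed state distribution $\rho$. No simulator is needed if $\rho$ is $\mu$ or the occupancy measure of a reference policy. Let $v=\rho\otimes\mathrm{Unif}(\mathcal A)$ and $\langle f,g\rangle=\mathbb E_v[fg]$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ are taken under $v$, and $\|\cdot\|_\infty$ is the supremum norm. For $f:\mathcal S\times\mathcal A\to\mathbb R$, put
$$f_+=\max(f,0),\qquad \bar f(s)=\frac1{|\mathcal A|}\sum_af(s,a).$$

### 2.1 Mirror descent

Let $\Theta\subseteq\mathbb R^p$ be closed and convex. A convex mirror map $h$ defines the Bregman divergence
$$\mathcal D_h(\theta',\theta)=h(\theta')-h(\theta)-\nabla h(\theta)^\top(\theta'-\theta).$$
We assume that mirror steps exist and that $h$ is differentiable at the iterates, as is the case in all our examples.

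We use the three-point lemma [7, Lemma 3.2]. If $g$ is affine and $\theta^+$ maximizes $g-\mathcal D_h(\cdot,\theta)$ over $\Theta$, then
$$g(\theta')-g(\theta^+)\le\mathcal D_h(\theta',\theta)-\mathcal D_h(\theta',\theta^+)-\mathcal D_h(\theta^+,\theta)\qquad\forall\theta'\in\Theta.\tag{2}$$

## 3 Unnormalized Mirror Policy Optimization

We begin with the policy class.

**Definition 3.1.** The policy induced by $f:\mathcal S\times\mathcal A\to\mathbb R$ is
$$\pi^f(a|s)=\frac{f_+(s,a)}{\sum_bf_+(s,b)},$$
and it is uniform where the denominator vanishes.

For nonnegative $f$ we have $f(s,a)=|\mathcal A|\,\bar f(s)\,\pi^f(a|s)$. Thus $f$ is a policy together with a state weight $\bar f$. The weight has no effect on the actions. It determines how parameter updates trade off different states.

Let $\mathcal F=\{f^\theta:\theta\in\Theta\}$ be a class of bounded functions, with $\theta\mapsto f^\theta$ linear. None of our bounds depends on $p$ directly. Nonlinear parameterizations enter through their convex hull (Example 3.3) or through their gradients (Section 4.2).

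Write $f^t=f^{\theta^t}$, $\pi^t=\pi^{f^t}$, $A^t=A^{\pi^t}$ and $\Delta_t=\Delta^{\pi^t}(\mu)$. The *truncated advantage* is
$$\tilde A^t(s,a)=\begin{cases}A^t(s,a)&\text{if }f^t(s,a)\ge0,\\ \max(A^t(s,a),0)&\text{if }f^t(s,a)<0.\end{cases}\tag{3}$$
For nonnegative classes, $\tilde A^t=A^t$.

> **Algorithm 1: Unnormalized Mirror Policy Optimization**
>
> **Input:** class $\mathcal F$, mirror map $h$, initial parameter $\theta^0$, step-sizes $(\eta_t)$.
>
> For $t=0,\dots,T-1$:
>
> 1. Obtain an affine functional $G_t$ on $\mathcal F$, with $G_t(f^t)=0$, that estimates $f\mapsto\langle f-f^t,\tilde A^t\rangle$.
> 2. Set $\theta^{t+1}\in\arg\max_{\theta\in\Theta}\ \eta_tG_t(f^\theta)-\mathcal D_h(\theta,\theta^t)$.

**Remark 3.2.** Line 1 asks only for correlations between the advantage and members of $\mathcal F$. These can be estimated from rollouts however complicated the advantage is (Section 4.2).

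### 3.1 Entropic and least-squares mirror maps

**Example 3.3 (Negative entropy).** Let $f_1,\dots,f_N$ be arbitrary functions. For instance, they may be all networks of a given architecture with finite-precision weights, in which case $\log N$ is at most the number of stored bits. Let $\Theta$ be the simplex, $f^\theta=\sum_i\theta_if_i$, $h$ the negative entropy, and $\theta^0$ uniform. Line 2 becomes
$$\theta_i^{t+1}\propto\theta_i^t\exp(\eta_tG_t(f_i)),\tag{4}$$
and $\mathcal D_h(\theta,\theta^0)\le\log N$ for every $\theta$.

**Example 3.4 (Least squares).** With $h(\theta)=\frac12\|f^\theta\|_2^2$ and exact $G_t$, Line 2 becomes
$$f^{t+1}\in\arg\min_{f\in\mathcal F}\|f-f^t-\eta_t\tilde A^t\|_2^2.\tag{5}$$
Up to scaling, Euclidean AMPO regresses on $\pi^t+\eta_tQ^t$. Update (5) has the same form, with the advantage in place of $Q^t$ and the unnormalized $f^t$ in place of $\pi^t$.

## 4 Theoretical analysis

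We first define the function that the class has to approximate.

**Definition 4.1.** A *certificate* is a function
$$w^\star(s,a)=|\mathcal A|\,\pi^\star(a|s)\,\frac{d\lambda}{d\rho}(s),$$
where $\lambda\ll\rho$ is a finite measure and one of the following holds:

- $\lambda=d_\mu^{\pi^\star}$, in which case $w^\star$ is the *occupancy ratio* of $\pi^\star$;
- $\pi^\star$ is optimal and $\lambda\ge(1-\gamma)\mu+\gamma\lambda P_{\pi^\star}$.

For optimal comparators, therefore, the state weight only has to satisfy an inequality.

A certificate can be simple when the Q-functions are not. Lower the rewards of the actions that an optimal $\pi^\star$ never takes, by an arbitrary function. Every certificate is unchanged, while $Q^{\pi^\star}$ changes by exactly that function.

**Lemma 4.2.** Let $w^\star$ be a certificate, $f$ a bounded function, and $\pi=\pi^f$. Then
$$\langle f_+,A^\pi\rangle=0,\qquad\langle w^\star,A^\pi\rangle\ge\Delta^\pi(\mu)/H.\tag{6}$$
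Moreover, let $(s,a)\sim v$, and let $\hat A$ satisfy $\mathbb E[\hat A\mid s,a]=A^\pi(s,a)$ with $\mathbb E[|\hat A|\mid s,a]$ bounded. Set $\tilde A=\hat A$ if $f(s,a)\ge0$, and $\tilde A=\max(\hat A,0)$ otherwise. Then
$$\mathbb E\big[\tilde A\cdot(w^\star-f)(s,a)\big]\ge\Delta^\pi(\mu)/H.\tag{7}$$

The proof is in Appendix B.1. Inequality (7) plays the role of the subgradient inequality in convex optimization. It holds for every $f$, whether or not $f$ is the ratio of an occupancy measure. The flow constraints of the MDP thus never have to be enforced, so no value function class is needed to test them.

From now on, fix any certificate $w^\star$ and any $\theta^\star\in\Theta$, and write
$$w=f^{\theta^\star},\qquad\mathcal D_0^\star=\mathcal D_h(\theta^\star,\theta^0).$$
The distance from $w$ to $w^\star$ is the only approximation error that we need to be small.

### 4.1 Convergence for general policy parameterization

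We use two conditions on the design of the algorithm.

**(B1)** (*Bounded state weights*). There is $C\ge1$ such that every $f\in\mathcal F$ is nonnegative and satisfies $1-\gamma\le\bar f(s)\le C$ at every state.

**(B2)** (*Strong convexity*). $\mathcal D_h(\theta',\theta)\ge\frac12\|f^{\theta'}-f^\theta\|_\infty^2$.

In Example 3.3, (B1) is enforced by clipping the weight output of each $f_i$. When $\rho=\mu$, the occupancy ratio obeys these bounds almost everywhere exactly when $d_\mu^{\pi^\star}\le C\mu$. This is the standard sufficient condition for (A3), and
$$K:=CH$$
is the resulting bound on the mismatch coefficient in [3].

**Theorem 4.3 (Linear convergence).** Let $\pi^\star$ be optimal, let $\rho=\mu$, and assume (B1). Let $\varepsilon\in(0,1]$ satisfy $\varepsilon\ge4H^2\|w-w^\star\|_1$, and suppose that for all $t$
$$\sup_{f\in\mathcal F}|G_t(f)-\langle f,A^t\rangle|\le\delta:=\frac{\varepsilon}{128HK^3}.$$
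Run Algorithm 1 with
$$\eta_t=c/M_t,\qquad M_t=\sup_{f\in\mathcal F}G_t(f),$$
stopping if $M_t=0$. Consider either of the following cases.

**(a)** The update is (4), and $c=\dfrac1{128K^3(n+1)}$ with $n=\lceil H\log(64HK^3/\varepsilon)\rceil$.

**(b)** The mirror map satisfies (B2), every policy satisfies $d^\pi_\mu\le C\mu$, and $c=(32HK^4)^{-2}$.

Then $\min_{t\le T}\Delta_t\le\varepsilon$ as soon as
$$T\ \ge\ 16K^2\log\frac{HK^2}{\varepsilon}+\frac{8K\,\mathcal D_0^\star}{c}.\tag{8}$$

In case (a), if the convex hull of $f_1,\dots,f_N$ contains a certificate and $N\ge2$, the number of iterations is
$$O\big(K^4H\,\log N\,\log(2K/\varepsilon)\big).$$
The iterates may visit states outside the support of $\mu$, and their Q-functions may be arbitrary. The bound does not involve the number of states or actions.

In case (b), $c$ does not depend on $\varepsilon$. The class and the mirror map then affect only a burn-in period.

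To the best of our knowledge, this is the first linear convergence guarantee for policy optimization with general parameterization whose only representation requirement concerns a single function. It shows that a mirror descent method can dispense with (A1) and (A2) simultaneously.

**Intuition.** The advantage of an action is at most the suboptimality of its state, so no member of $\mathcal F$ has correlation above $C\Delta_t$ with $A^t$. The certificate has correlation at least $\Delta_t/H$. After normalization by $M_t$, it therefore earns a constant gain in every round, however small $\Delta_t$ has become. The initial Bregman divergence can absorb only a bounded total gain. The rest must appear as progress of the iterates.

**Proof idea.** Let $u_t=G_t(f^{t+1})$. The proof, in Appendix B.2, has three steps.

*Step 1.* Lemma 4.2 and (2) show that $\sum_{t<T}u_t/M_t$ grows linearly in $T$.

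*Step 2.* We construct a potential $\Phi_t$, comparable to $\Delta_t$, with $\Phi_{t+1}\le(1+\beta)\Phi_t-u_t$ for a small $\beta$. This replaces the policy improvement property used in [3, 24], which is unavailable without closure. In case (a), the point is that (4) can raise an action probability only by a small factor. Suboptimality is a sum of nonnegative terms along trajectories, so it inherits this stability, even at states that are never sampled.

*Step 3.* The two estimates force $\Phi_t$ to decay geometrically.

Our second result allows any comparator and any sampling distribution, and describes the effect of misspecification.

**Theorem 4.4 (Product error floor).** Let $R\ge\|f^0-w^\star\|_2$ be finite and positive. Run (5) with $\eta_t=\eta=R/(H\sqrt T)$, and let
$$\varepsilon_{\rm approx}=\max_{t<T}\big\|\tilde A^t-(f^{t+1}-f^t)/\eta\big\|_2^2,\qquad\varepsilon_{\rm ratio}=\inf_{f\in\mathcal F}\|f-w^\star\|_2^2.$$
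Then $\varepsilon_{\rm approx}\le H^2$, and
$$\frac1T\sum_{t<T}\Delta_t\le\frac{H^2R}{\sqrt T}+H\sqrt{\varepsilon_{\rm ratio}\,\varepsilon_{\rm approx}}.$$

The proof is in Appendix B.3. Here $\varepsilon_{\rm approx}$ is the regression residual, as in (A1), for the target in (5).

The floor in [3] is $2(1+\nu_\mu)H\sqrt{C_v\,\varepsilon_{\rm approx}}$, where $\nu_\mu$ is the mismatch coefficient and $C_v$ the concentrability coefficient. For the occupancy ratio, $C_v\ge\|w^\star\|_2^2$, and this is the value of $\varepsilon_{\rm ratio}$ for the class $\{0\}$. Concentrability is thus the price of approximating the ratio by zero, and a richer class reduces it.

### 4.2 Sample complexity and neural network parameterization

Line 1 can be implemented with a single rollout. Draw $(s_t,a_t)\sim v$, a fair coin, and a length $\tau\ge1$ with $\Pr(\tau>k)=\gamma^k$, independently.

- On heads, play $a_t$ at $s_t$ and then follow $\pi^t$. Let $\hat A_t$ be twice the sum of the first $\tau$ rewards.
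- On tails, follow $\pi^t$ from $s_t$. Let $\hat A_t$ be minus twice that sum.

Since $\mathbb E\tau=H$ and $\mathbb E\tau^2\le2H^2$, conditionally on the past and on $(s_t,a_t)$ we have
$$\mathbb E\hat A_t=A^t(s_t,a_t),\qquad\mathbb E|\hat A_t|\le2H,\qquad\mathbb E\hat A_t^2\le8H^2.\tag{9}$$
Let $\tilde A_t$ be the truncation of $\hat A_t$ from Lemma 4.2, with $f=f^t$.

**Theorem 4.5.** Assume (B2), and let $D\ge\mathcal D_0^\star$ be positive. Run Algorithm 1 with $G_t(f)=\tilde A_t\,(f-f^t)(s_t,a_t)$ and $\eta_t=\sqrt{D/T}/(2H)$. Then
$$\frac1T\sum_{t<T}\mathbb E\Delta_t\le4H^2\sqrt{D/T}+2H^2\|w-w^\star\|_1.$$

For $N$ functions with values in $[0,B]$, Pinsker's inequality shows that $B^2$ times the negative entropy satisfies (B2). Hence $\lceil16B^2H^4\log N/\varepsilon^2\rceil$ rollouts suffice to compete, in expectation, with every policy whose occupancy ratio is in the class. With "policy" in place of "occupancy ratio", the problem needs exponentially many samples [13, 14].

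We now turn to networks. Suppose $\mathcal S\times\mathcal A$ is a Borel subset of $\mathbb R^{d-1}$, and encode $z=(s,a)$ as the unit vector $x=(z,1)/\sqrt{1+|z|^2}$. For an even width $m$, let
$$f_W(x)=\frac1{\sqrt m}\sum_{j=1}^mc_j\max(W_j^\top x,0).$$
For $j\le m/2$, draw $W_j^0=W^0_{j+m/2}\sim\mathcal N(0,I)$ independently, and set $c_j=1=-c_{j+m/2}$. With $f^t=f_{W^t}$, train the hidden layer by
$$W^{t+1}=\mathrm{Proj}\big(W^t+\eta\,\tilde A_t\nabla_Wf_{W^t}(x_t)\big),\tag{10}$$
where the projection is onto the Frobenius ball of radius $B$ around $W^0$. Let $\mathcal H_B$ be the usual neural tangent class, consisting of the functions
$$x\mapsto\mathbb E_{\omega\sim\mathcal N(0,I)}\big[u(\omega)^\top x\,\mathbf 1\{\omega^\top x>0\}\big],\qquad\sup_\omega|u(\omega)|\le B.$$

**Theorem 4.6.** For $B\ge1$ and $\eta=B/(H\sqrt{8T})$, the iterates of (10) satisfy
$$\frac1T\sum_{t<T}\mathbb E\Delta_t\le H^2\Big(\frac{3B}{\sqrt T}+\frac{10B^{4/3}}{m^{1/6}}+2\inf_{w\in\mathcal H_B}\|w-w^\star\|_1\Big).$$

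If $w^\star\in\mathcal H_B$, then $O(B^2H^4/\varepsilon^2)$ rollouts and polynomial width suffice. Without this assumption, we still have convergence.

**Corollary 4.7 (Universal consistency).** Take $B=T^{1/4}$ and $m=2T^3$. For every MDP as above, and every policy $\pi^\star$ with $d_\mu^{\pi^\star}\ll\rho$,
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,V^{\pi^t}(\mu)\ge V^{\pi^\star}(\mu).$$

The rewards and dynamics need only be measurable, and the ratio may be unbounded. These three results are proved in Appendix C.

## 5 Lower bounds

We first show that the weaker hypothesis does not suffice for AMPO. Recall its definition from [3]. An $\omega$-potential is an increasing $C^1$ diffeomorphism $\phi$ from an interval $(-\infty,u)$ onto $(\omega,\infty)$, with $\omega\le0$. It defines a mirror map on action distributions by $\nabla h(p)_a=\phi^{-1}(p_a)$. AMPO computes
$$f^{t+1}\in\arg\min_{f\in\mathcal F}\|f-Q^{\pi^t}-\eta_t^{-1}\nabla h(\pi^t)\|_2,$$
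and takes $\pi^{t+1}(\cdot|s)$ to maximize $\eta_tf^{t+1}(s,\cdot)^\top p-h(p)$ over the simplex.

**Proposition 5.1.** There is an MDP with three states and two actions, with $\rho=\mu$ and $d_\mu^\pi\le\frac32\mu$ for all $\pi$, and a linear space $\mathcal F$ containing the optimal occupancy ratio, with the following property. For every $\omega$-potential and all positive step-sizes, AMPO started from the uniform policy has $\Delta_t\ge1/18$ for all $t$.

On this instance, UMPO with the same class has no error floor, by Theorem 4.4. Next, we show that no algorithm can improve the product floor.

**Proposition 5.2.** Let $0<e_2\le e_1\le1$, and let $\mathcal F$ be the constant functions. Consider any algorithm that makes at most $q<\infty$ queries to a generative model and outputs a policy $\hat\pi$. There is an MDP with an optimal comparator such that $\varepsilon_{\rm ratio}\le e_1$, $\|A^\pi\|_2^2\le e_2$ for every $\pi$, and
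$$\mathbb E\,\Delta^{\hat\pi}(\mu)\ge\tfrac14H\sqrt{e_1e_2}.$$

In particular, $\varepsilon_{\rm approx}\le e_2$ on this MDP. Both propositions are proved in Appendix D.

## 6 Conclusion

Closure under policy evaluation or policy improvement is not needed for global policy optimization, nor for linear convergence. It is enough to represent one occupancy ratio and to run mirror ascent before normalization.

The results have limits. Our hypothesis is not implied by (A1), and it requires a fixed sampling distribution that covers the comparator. Theorem 4.3 concerns the best iterate, and we have not optimized its polynomial factors. A direct implementation of update (4) takes time linear in $N$, so case (a) bounds the number of policy evaluations rather than the running time. The neural results stay in the neural tangent regime. An implementation of case (a) through a regression oracle is a natural next question.

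## Appendix A. Related work

The table lists what each method requires of its class, and the dependence of its iteration count on $\varepsilon$.

| Method | Requirement on the class | Iterations |
|---|---|---|
| CPI [12] | greedy policy of every iterate | $\varepsilon^{-2}$ |
| PSDP, non-stationary output [5, 18] | greedy policy of every iterate | $\log(1/\varepsilon)$ |
| NPG [2] | Q-function of every iterate | $\varepsilon^{-2}$ |
| AMPO [3] | regression target of every iterate | $\log(1/\varepsilon)$ |
| PMD on convex classes [21] | gradient dominance at every policy | $\varepsilon^{-3/2}$ |
| Dual linear program, known model [1] | one occupancy measure | $\varepsilon^{-4}$ |
| UMPO (Theorem 4.3) | one certificate | $\log(1/\varepsilon)$ |

**Occupancy-based methods.** The closest earlier work is that of Abbasi-Yadkori, Bartlett and Malek [1]. They use the policy map of Definition 3.1 and compete, in average-cost MDPs, with the occupancy measures in a linear span. They penalize violations of the flow constraints, which requires access to the transposed transition matrix, and they assume that every policy mixes. UMPO uses only forward rollouts.

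Density ratios also appear in [26], together with a value function class; in [4], for all pairs of policies and together with $Q^\star$; and in [15], to bound a compatible approximation error that remains in the guarantee. The method of [10] needs no value functions, but assumes that the occupancies of all policies are representable.

**Borrowed ideas.** The first identity in (6) is the orthogonality behind regret matching [9] and the reduction for sleeping experts [6, 8]. The second part of (6) is the performance difference lemma [12], extended to flow inequalities in the spirit of dual Lyapunov functions [17]. Regret matching was combined with regression in [23], with guarantees that depend on approximating the regrets. Product errors are familiar from doubly robust policy evaluation [22]. Our step-size is of Polyak type [16], and Appendix C.2 uses a standard linearization argument, as in [11].

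## Appendix B. Deferred proofs from Sections 4 and 4.1

### B.1 Proof of Lemma 4.2

At every state, $f_+(s,\cdot)$ is a multiple of $\pi(\cdot|s)$, and $\sum_a\pi(a|s)A^\pi(s,a)=0$. This proves the first claim in (6). By (1),
$$\langle w^\star,A^\pi\rangle=\int\Delta^\pi\,d(\lambda-\gamma\lambda P_{\pi^\star}).$$
If $\lambda=d^{\pi^\star}_\mu$, the measure on the right equals $(1-\gamma)\mu$. In the other case of Definition 4.1, it dominates $(1-\gamma)\mu$, and $\Delta^\pi\ge0$. This proves the second claim.

Finally, $\tilde A\ge\hat A$ and $\tilde Af\le\hat Af_+$ hold pointwise. Since $w^\star\ge0$,
$$\mathbb E[\tilde A(w^\star-f)]\ge\langle w^\star,A^\pi\rangle-\langle f_+,A^\pi\rangle,$$
and (7) follows from (6). ∎

### B.2 Proof of Theorem 4.3

Suppose, for a contradiction, that $\Delta_t>\varepsilon$ for every iterate with $t\le T$. Set
$$x_t=\Delta_t/H\in(\varepsilon/H,1],\qquad u_t=G_t(f^{t+1}),\qquad\beta=\frac1{16K^2}.$$
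Write $\Delta^t$ for the function $\Delta^{\pi^t}$, and define
$$\ell=V^{\pi^\star}-Q^{\pi^\star},\qquad L^t=V^{\pi^\star}-Q^{\pi^t}=\ell+\gamma P\Delta^t,$$
where $(P\Delta^t)(s,a)$ is the expectation of $\Delta^t$ at the next state. Since $\pi^\star$ is optimal, $\ell$, $L^t$ and $\Delta^t$ take values in $[0,H]$. Moreover,
$$A^t=\Delta^t-L^t,\qquad\Delta^t(s)=\sum_{k\ge0}\gamma^k\,\mathbb E^{\pi^t}[\ell(s_k,a_k)\mid s_0=s].\tag{11}$$
The second identity follows by iterating $\Delta^t(s)=\sum_a\pi^t(a|s)L^t(s,a)$.

**Step 1: the normalized gains grow linearly.** By (11) and (B1), every $f\in\mathcal F$ satisfies
$$\langle f,A^t\rangle\le\mathbb E_\mu[\bar f\Delta^t]\le Kx_t.$$
By (6), $G_t(w)\ge x_t-H\|w-w^\star\|_1-\delta$. Each of the last two terms is at most $x_t/4$ in absolute value. Hence
$$x_t/2\le G_t(w)\le M_t\le2Kx_t.\tag{12}$$
In particular, the algorithm does not stop. Applying (2) with $\theta'=\theta^t$ gives
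$$0\le\mathcal D_h(\theta^t,\theta^{t+1})+\mathcal D_h(\theta^{t+1},\theta^t)\le\eta_tu_t\le c.\tag{13}$$
Applying (2) with $\theta'=\theta^\star$ and summing gives $\sum_{t<T}\eta_t(G_t(w)-u_t)\le\mathcal D_0^\star$. By (12),
$$\sum_{t<T}\frac{u_t}{M_t}\ge\frac T{4K}-\frac{\mathcal D_0^\star}c.\tag{14}$$

**Step 2: a potential.** In each case, we construct $\Phi_t$ such that
$$x_t/K\le\Phi_t\le Kx_t,\qquad\Phi_{t+1}\le(1+\beta)\Phi_t-u_t.\tag{15}$$

*Case (a).* Let $\Phi_t=\mathbb E_\mu[\bar f^t\Delta^t]$. Then $x_t\le\Phi_t\le Kx_t$ by (B1). Since $\langle f^t,A^t\rangle=0$, we also have $\Phi_t=\langle f^t,L^t\rangle$.

Since $\sum_i\theta_i^tG_t(f_i)=G_t(f^t)=0$, Jensen's inequality shows that the normalizing constant in (4) is at least one. Also $\eta_tG_t(f_i)\le c$. Therefore
$$\theta_i^{t+1}\le e^c\theta_i^t\le(1+2c)\theta_i^t.$$
Apply this to the nonnegative functions $f_i$ and $C-\bar f_i$. At every state,
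$$f^{t+1}\le(1+2c)f^t,\qquad C-\bar f^{t+1}\le(1+2c)(C-\bar f^t).$$
The second inequality and $\bar f^{t+1}\ge1/H$ give
$$(1+2c)\bar f^t\le\bar f^{t+1}+2cC\le(1+2cK)\bar f^{t+1}.$$
Combining this with the first inequality yields
$$\pi^{t+1}(a|s)\le(1+2cK)\,\pi^t(a|s)\qquad\text{for all }s,a.$$

Consequently, the law of the first $n$ state-action pairs under $\pi^{t+1}$ is at most $\kappa:=(1+2cK)^n$ times their law under $\pi^t$. The terms of the series in (11) are nonnegative, and those with $k\ge n$ sum to at most $H\gamma^n$. Thus
$$\Delta^{t+1}\le\kappa\Delta^t+H\gamma^n,\qquad\text{and so}\qquad L^{t+1}\le\kappa L^t+H\gamma^n.$$
It follows that
$$\begin{aligned}\Phi_{t+1}=\langle f^{t+1},L^{t+1}\rangle&\le\kappa\langle f^{t+1},L^t\rangle+K\gamma^n\\&=\kappa\big(\mathbb E_\mu[\bar f^{t+1}\Delta^t]-\langle f^{t+1},A^t\rangle\big)+K\gamma^n\\&\le\kappa\big((1+2c)\Phi_t-u_t+\delta\big)+K\gamma^n.\end{aligned}$$

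The choice of $c$ gives $\kappa(1+2c)\le e^{2cK(n+1)}=e^{\beta/4}\le1+\beta/2$. The choices of $\delta$ and $n$ show that $\kappa\delta$ and $K\gamma^n$ are each at most $\beta\varepsilon/(4H)\le\beta\Phi_t/4$. Finally, $\kappa u_t\ge u_t$ by (13). This proves (15).

*Case (b).* Let $\ell_t(s)=\sum_a\pi^t(a|s)\ell(s,a)$, and set $\Phi_t=\langle f^t,\ell\rangle=\mathbb E_\mu[\bar f^t\ell_t]$. By (11), $\ell_t\le\Delta^t$, so $\Phi_t\le Kx_t$. Again by (11),
$$x_t=\mathbb E_{d_\mu^{\pi^t}}[\ell_t]\le C\,\mathbb E_\mu[\ell_t]\le K\Phi_t.$$

Write $A^t=-\ell+\xi^t$, with $\xi^t=\Delta^t-\gamma P\Delta^t$. The uniform policy $\pi_u$ satisfies $\mu+\gamma\mu P_{\pi_u}\le Hd_\mu^{\pi_u}\le K\mu$. Hence
$$\|\xi^t\|_1\le K\Delta_t\le HK^2\Phi_t.$$
By (13) and (B2), $\|f^{t+1}-f^t\|_\infty\le\sqrt c$. Therefore
$$\Phi_{t+1}-\Phi_t=\langle f^{t+1}-f^t,\xi^t\rangle-\langle f^{t+1},A^t\rangle\le\sqrt c\,HK^2\Phi_t-u_t+\delta.$$
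Here $\sqrt c\,HK^2=\beta/2$, and $\delta\le x_t/(128K^3)\le\beta\Phi_t/2$. This proves (15).

**Step 3: geometric decay.** By (12) and (15), $\Phi_t\le2KM_t$. Hence
$$\Phi_{t+1}\le\Phi_t\exp\Big(\beta-\frac{u_t}{2KM_t}\Big).$$
Multiply these inequalities, and use (14) and $\Phi_0\le K$:
$$\frac\varepsilon{HK}<\Phi_T\le K\exp\Big(\frac{\mathcal D_0^\star}{2Kc}-\frac T{16K^2}\Big).$$
This contradicts (8). ∎

### B.3 Proof of Theorem 4.4

Let $y=f^t+\eta\tilde A^t$ and $e=(y-f^{t+1})/\eta$. Since $f^t$ is feasible in (5), we have $\|e\|_2\le\|\tilde A^t\|_2\le H$. Since $\mathcal F$ is convex, $\langle e,f^{t+1}-f\rangle\ge0$ for every $f\in\mathcal F$. Therefore
$$\begin{aligned}\|y-w^\star\|_2^2&\ge\|f^{t+1}-w^\star\|_2^2+2\eta\langle e,f^{t+1}-w^\star\rangle\\&\ge\|f^{t+1}-w^\star\|_2^2-2\eta\|e\|_2\|f-w^\star\|_2.\end{aligned}$$
On the other hand, (7) gives
$$\|y-w^\star\|_2^2\le\|f^t-w^\star\|_2^2-2\eta\Delta_t/H+\eta^2H^2.$$
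Combine the two bounds, take the infimum over $f$, and sum over $t$:
$$\frac1{HT}\sum_{t<T}\Delta_t\le\frac{R^2}{2\eta T}+\frac{\eta H^2}2+\sqrt{\varepsilon_{\rm ratio}\,\varepsilon_{\rm approx}}.$$
Substituting $\eta$ completes the proof. ∎

## Appendix C. Deferred proofs from Section 4.2

### C.1 Proof of Theorem 4.5

Let $\mathcal D_t^\star=\mathcal D_h(\theta^\star,\theta^t)$, and write $\eta$ for the step-size. By (2) and (B2),
$$\begin{aligned}\eta G_t(w)&\le\mathcal D_t^\star-\mathcal D_{t+1}^\star+\eta|\tilde A_t|\,\|f^{t+1}-f^t\|_\infty-\tfrac12\|f^{t+1}-f^t\|_\infty^2\\&\le\mathcal D_t^\star-\mathcal D_{t+1}^\star+\tfrac12\eta^2\tilde A_t^2.\end{aligned}$$
By (7) and (9), the expectation of $G_t(w)$ given the past is at least $\Delta_t/H-2H\|w-w^\star\|_1$. Summing gives
$$\frac1{HT}\sum_{t<T}\mathbb E\Delta_t\le\frac D{\eta T}+4\eta H^2+2H\|w-w^\star\|_1.$$
Substituting $\eta$ completes the proof. ∎

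### C.2 Proof of Theorem 4.6

We take $\mathbf 1\{z>0\}$ as the derivative of the ReLU, and denote the Frobenius product by a dot. Then
$$f_W(x)=\nabla f_W(x)\cdot W,\qquad\|\nabla f_W(x)\|_F\le1,\qquad f_{W^0}=0.$$
Fix $w\in\mathcal H_B$, represented by $u$. Define $U_j=W_j^0+c_ju(W_j^0)/\sqrt m$, so that $\|U-W^0\|_F\le B$. Let $w_t(x)=\nabla f_{W^t}(x)\cdot U$.

**Linearization error.** Fix $x$. The value $w_0(x)$ is an average of $m/2$ independent variables that are bounded by $B$ and have mean $w(x)$. Thus
$$\mathbb E|w_0(x)-w(x)|\le B\sqrt{2/m}.$$
Let $J$ be the set of neurons whose activation at $x$ differs between $W^t$ and $W^0$. For $j\in J$ we have $|x^\top W_j^0|\le|W_j^t-W_j^0|$. By Cauchy–Schwarz,
$$|w_t(x)-w_0(x)|\le\frac1{\sqrt m}\sum_{j\in J}\big(|W_j^t-W_j^0|+|U_j-W_j^0|\big)\le2B\sqrt{|J|/m}.$$
For every $b>0$,
$$|J|\le\#\{j:|x^\top W_j^0|\le b\}+B^2/b^2.$$
The first term has expectation at most $mb$. Taking $b=(B^2/m)^{1/3}$ gives $\mathbb E|J|\le2mb$. Integrating over $x$, we obtain
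$$\mathbb E\|w_t-w\|_1\le B\sqrt{2/m}+2B\sqrt{2b}\le5B^{4/3}m^{-1/6}.\tag{16}$$

**Regret.** The projection in (10) is nonexpansive, so
$$\|W^{t+1}-U\|_F^2\le\|W^t-U\|_F^2-2\eta\tilde A_t\,(w_t-f^t)(x_t)+\eta^2\tilde A_t^2.$$
The function $w_t$ is determined by the past, including $W^0$. By (7) and (9), the conditional expectation of $\tilde A_t(w_t-f^t)(x_t)$ is at least $\Delta_t/H-2H\|w_t-w^\star\|_1$. Summing and using (16),
$$\frac1{HT}\sum_{t<T}\mathbb E\Delta_t\le\frac{B^2}{2\eta T}+4\eta H^2+2H\big(5B^{4/3}m^{-1/6}+\|w-w^\star\|_1\big).$$
The first two terms add up to $\sqrt8\,BH/\sqrt T$. ∎

### C.3 Proof of Corollary 4.7

The occupancy ratio belongs to $L_1(v)$, and the first two terms in Theorem 4.6 tend to zero. It remains to show that the linear space $\bigcup_B\mathcal H_B$ is dense in $L_1(v)$.

Suppose that $g\in L_\infty(v)$ annihilates this space. By Fubini's theorem,
$$\mathbb E_v\big[g\,x\,\mathbf 1\{\omega^\top x>0\}\big]=0\quad\text{for almost every }\omega.$$
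Let $x_d>0$ be the last coordinate of $x$, and consider the finite signed measure $\chi=g\,x_d\,v$ on $\mathbb R^{d-1}$. It vanishes on the half-space $\{z:\omega'^\top z+\omega_d>0\}$ for almost every $(\omega',\omega_d)$.

Hence, for almost every $\omega'$, the image of $\chi$ under $z\mapsto\omega'^\top z$ is zero. The Fourier transform of $\chi$ then vanishes almost everywhere, and by continuity everywhere. Thus $\chi=0$, and $g=0$ almost surely. Density follows from the Hahn–Banach theorem. ∎

## Appendix D. Deferred proofs from Section 5

### D.1 Proof of Proposition 5.1

Let $\mathcal S=\{1,2,3\}$, $\mathcal A=\{+,-\}$ and $\gamma=1/4$, and let $\mu$ be uniform. Every transition leads to state 3. Set $r(\cdot,-)=0$ and $r(\cdot,+)=(\frac13,1,\frac13)$.

Every policy has occupancy measure $(\frac14,\frac14,\frac12)$. The optimal policy always plays $+$, so $w^\star(\cdot,+)=(\frac32,\frac32,3)$ and $w^\star(\cdot,-)=0$. Let $\mathcal F$ consist of the functions whose differences $z_s=f(s,+)-f(s,-)$ satisfy $z_1+z_2=z_3$. Then $w^\star\in\mathcal F$.

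Let $z^t$ be the vector of differences of $\eta_{t-1}f^t$, with $z^0=0$. The optimality condition for AMPO's policy step reads
$$\phi^{-1}(\pi^t(+|s))-\phi^{-1}(\pi^t(-|s))=\mathrm{clip}(z_s^t),$$
where clipping is to $[-b,b]$ with $b=\phi^{-1}(1)-\phi^{-1}(0)\in(0,\infty]$.

The projection onto $\mathcal F$ acts on difference vectors as the orthogonal projection onto $(1,1,-1)^\perp$. So $z^{t+1}$ is the projection of $y=\mathrm{clip}(z^t)+\eta_t(\frac13,1,\frac13)$, and
$$3z_1^{t+1}=2y_1-y_2+y_3=2\,\mathrm{clip}(z_1^t)-\mathrm{clip}(z_2^t)+\mathrm{clip}(z_3^t).$$
If $z_1^t\le0$, then $z_3^t=z_1^t+z_2^t\le z_2^t$, and the right-hand side is nonpositive. By induction, $z_1^t\le0$ for all $t$. Thus $\pi^t(-|1)\ge\frac12$, and
$$\Delta_t\ge\mu(1)\cdot\tfrac12\cdot\tfrac13=\tfrac1{18}.\qquad∎$$

### D.2 Proof of Proposition 5.2

We may assume $q\ge1$. Let $\mathcal S=[0,1]$ and $\mathcal A=\{+,-\}$. Let $\mu$, $\rho$ and all transition distributions be uniform. Split $[0,e_1]$ into $2q$ equal cells, and give each cell an independent uniform sign $\sigma$. With $b=\sqrt{e_2/e_1}$, set
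$$r(s,a)=b\,\mathbf 1\{s\le e_1,\ a=\sigma(s)\}.$$

The policy that plays $\sigma$ on $[0,e_1]$ and is uniform elsewhere is optimal. Its occupancy ratio satisfies $\|1-w^\star\|_2^2=e_1$. For every $\pi$ we have $|A^\pi(s,a)|\le b\,\mathbf 1\{s\le e_1\}$, so $\|A^\pi\|_2^2\le e_2$.

After $q$ queries, at least $q$ cells are unqueried. Conditionally on the observations, their signs are uniform, so $\hat\pi$ errs on them with probability one half on average. Since every occupancy measure is uniform,
$$\mathbb E\,\Delta^{\hat\pi}(\mu)\ge H\cdot\frac{e_1}2\cdot\frac b2=\frac H4\sqrt{e_1e_2}.$$
This bound holds on average over the signs, and hence for some fixed choice of them. ∎
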